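# Exact Limit, Exact Rate, and Eigenvalue-Free Error Bounds for Oja's Subspace Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The differential equation of Oja's subspace algorithm is studied for an arbitrary positive semidefinite covariance matrix and an arbitrary initial weight matrix of rank $r$. The limit of the weights, previously known only up to a rotation, is given by an explicit convergent series. The exact exponential rate is found for every nonstationary solution. The error of the weights is bounded at all times by the subspace and normalization errors, with coefficients that depend only on $r$ and on the norm of the initial matrix. When the limiting subspace is principal, as it is for almost all initial matrices, the loss in the spectral norm is a factor of order $\log r$, and this order is optimal. For the other initial matrices the loss is at most of order $\log^2 r$.**

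***Index Terms*—Convergence rate, global convergence, Oja's flow, principal subspace, triangular truncation.**

## I. Introduction

Principal component analysis compresses a data stream by projecting it on the directions of largest variance. A linear neural network can learn such a projection online. Later stages of a processing system, however, receive the outputs of the network, and these depend on the basis stored in the weights as well as on the subspace it spans. It therefore matters where the weights themselves settle, and how fast.

Oja's subspace algorithm [1], [2] updates an $n\times p$ weight matrix, $p<n$, from an input vector $u(t)$ by

$$W(t)=W(t-1)+\gamma\,[u(t)-W(t-1)y(t)]\,y^T(t),\qquad y(t)=W^T(t-1)u(t).\tag{1}$$

With $C=\mathbb E(uu^T)$, the associated ordinary differential equation is

$$\dot W=CW-WW^TCW.\tag{2}$$

The link between such iterations and their differential equations goes back to Oja and Karhunen [3]. This paper concerns (2).

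Yan, Helmke and Moore [4] obtained $WW^T$ in closed form and analyzed the case of positive definite $C$. The column space of $W$ follows a Riccati flow, whose phase portrait was described by Shayman [5]. The closest earlier result is the main theorem of Chen, Hua and Yan [6], which allows multiple eigenvalues and any initial rank. Assuming that the selected eigenvalues are positive, it states that
$$\|W(t)-G(\infty)R\|=O(e^{-\mu_0t}).$$
Here $G(\infty)$ and $\mu_0$ are explicit, but neither the orthogonal matrix $R$ nor the implied constant is determined.

More recently, Kuo, Lin and Shieh [7] and Tsuzuki and Ohki [8] proved exponential convergence to a dominant subspace for nonsymmetric matrices, which are not considered here. Remark 11 of [8] points out the difficulty of characterizing the rotation of the basis. In [6], and again in [9], convergence of the weights is deduced by integrating a bound on $\|\dot W\|$. Done with explicit constants, that step costs a factor of the order of $\|C\|$ divided by the rate. Liu and Liu [10] determined the limits of a related flow, in which a Gram–Schmidt ordering fixes the basis.

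We answer the following questions for (2):

1) What is the limit of $W(t)$, including its rotation?
2) What is the exact exponential rate for a given initial matrix?
3) How far can the weights still move once the subspace and the normalization are nearly correct?

The third question is the hardest. Suppose, for instance, that $W(0)$ has orthonormal columns and that the limiting subspace is principal. Let $\varepsilon\le 1/2$ be the tangent of the largest angle between the current and the limiting subspace. We show that the largest possible distance from the weights to their limit, over all $n$ and all spectra, is of order
$$\min\{1,\ \varepsilon+\varepsilon^2\log^2(2p)\}.$$
The logarithm comes from triangular truncation, whose growth is classical [11]. It was found in the perturbation of Cholesky factors by Edelman and Mascarenhas [12].

Section II gives a representation of the solutions. Section III contains the Main Theorem and the matching lower bounds. Section IV works out examples, and Section V concludes. The longer proofs are in the Appendix.

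## II. Representation of Solutions

Let $C$ be symmetric and positive semidefinite, with distinct eigenvalues $\lambda_1>\lambda_2>\cdots$ and eigenspaces $\mathcal E_1,\mathcal E_2,\dots$. Let $W(0)$ have rank $r\ge1$. Write $r_j$ for the rank of its projection on $\mathcal E_1+\cdots+\mathcal E_j$, with $r_0=0$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

We begin with the usual echelon form of a subspace (compare [5], [6]).

*Lemma 1:* There is an orthonormal basis in which

$$C=\begin{bmatrix}A&0\\0&B\end{bmatrix},\qquad W(0)=\begin{bmatrix}T_0\\XT_0\end{bmatrix},\qquad X_{ki}\ne0\ \Rightarrow\ b_k<a_i,\tag{3}$$

where $A=\operatorname{diag}(a_1,\dots,a_r)$, $B=\operatorname{diag}(b_1,\dots,b_{n-r})$, and $T_0$ is $r\times p$ of rank $r$. The eigenvalue $\lambda_j$ occurs $r_j-r_{j-1}$ times in $A$.

*Proof:* Let $\mathcal V$ be the column space of $W(0)$ and let $\mathcal F_j=\mathcal E_j+\mathcal E_{j+1}+\cdots$. The projection of $\mathcal V\cap\mathcal F_j$ on $\mathcal E_j$ has dimension $r_j-r_{j-1}$. Take orthonormal bases of these projections as the first $r$ vectors of an orthonormal eigenbasis.

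Each of these vectors, if it lies in $\mathcal E_j$, differs from a vector of $\mathcal V$ by an element of $\mathcal F_{j+1}$. The resulting vectors of $\mathcal V$ are the columns of a matrix $\begin{bmatrix}I+Z_1\\Z_2\end{bmatrix}$. Every nonzero entry of $Z_1$ or $Z_2$ has a smaller row eigenvalue than column eigenvalue. Hence $Z_1$ is nilpotent, the columns form a basis of $\mathcal V$, and $X=Z_2(I+Z_1)^{-1}$ satisfies (3). □

Fix any basis satisfying (3). Let $\Pi$ be the diagonal projector on the coordinates with $a_i=0$, so that $X\Pi=0$. Put

$$D_0=(T_0T_0^T)^{-1}-I-X^TX,\qquad G=(I+\Pi D_0\Pi)^{-1/2},\qquad D=G(D_0-\Pi D_0\Pi)G.$$

The matrix $I+\Pi D_0\Pi=I-\Pi+\Pi(T_0T_0^T)^{-1}\Pi$ is positive definite. Moreover $AG=GA=A$, $XG=X$ and $\Pi D\Pi=0$. If $A$ is positive definite, then $G=I$ and $D=D_0$. If $W(0)$ has orthonormal columns, then $G=I$ and $D=0$.

The following notation is used throughout.

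- $X(t)=e^{Bt}Xe^{-At}$, $D(t)=e^{-At}De^{-At}$, and $E(t)=X(t)^TX(t)+D(t)$.
- $\varepsilon(t)=\|X(t)\|$ is the *subspace error*, and $\delta(t)=\|D(t)\|$ is the *normalization error*.
- $\beta=\max\{1,\|W(0)\|\}$ and $K=1+\lceil\log_2r\rceil$.
- $L$ is the least positive integer such that some set of $2^L-1$ real numbers meets every interval $[b_k,a_i]$ with $X_{ki}\neq0$.

The numbers $a_i$ meet all these intervals, so $L\le K$. We speak of the *principal case* when $\min a_i\ge\max b_k$, and then $L=1$. This case occurs for almost every $W(0)$, since almost always $r_j=\min\{p,\dim(\mathcal E_1+\cdots+\mathcal E_j)\}$ for all $j$.

If $X=0$ and $D=0$, then $W(0)$ is an equilibrium. We exclude this case and define

$$\mu=\min\Big(\{a_i-b_k:X_{ki}\neq0\}\cup\{a_i+a_j:D_{ij}\ne0\}\Big)>0.\tag{4}$$

*Lemma 2:* For complex $z$ with $\operatorname{Re}z\ge0$,
$$\|X(z)\|\le\varepsilon(0)e^{-\mu\operatorname{Re}z},\qquad\|D(z)\|\le\delta(0)e^{-\mu\operatorname{Re}z}.$$

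*Proof:* By (4), $e^{\mu z}X(z)$ and $e^{\mu z}D(z)$ are analytic and bounded in the right half-plane. On the imaginary axis $e^{Az}$ and $e^{Bz}$ are unitary, so the two norms there equal $\varepsilon(0)$ and $\delta(0)$. Apply the Phragmén–Lindelöf principle. □

To describe the rotation, put $b_0=0$, $w^0_{ij}=D_{ij}$, and $w^k_{ij}=X_{ki}X_{kj}$ for $k\ge1$. For $m\ge1$ define $r\times r$ matrices $\Phi_m$ by

$$(\Phi_m)_{i_mi_0}=(-1)^m\sum_{\substack{i_1,\dots,i_{m-1}\\k_1,\dots,k_m}}\ \prod_{l=1}^m w^{k_l}_{i_li_{l-1}}\,\frac{\sigma_{l-1}+a_{i_{l-1}}-b_{k_l}}{\sigma_l},\tag{5}$$

where $\sigma_0=0$ and $\sigma_l=\sigma_{l-1}+a_{i_l}+a_{i_{l-1}}-2b_{k_l}$. Terms with a vanishing factor $w$ are omitted. In the remaining terms $\sigma_l>0$, and every fraction lies in $[0,1]$.

*Theorem 1:* The solution of (2) exists for all $t\geq0$, satisfies $\|W(t)\|\le\beta$, and equals

$$W(t)=\begin{bmatrix}G\\X(t)\end{bmatrix}\Phi(t)R,\qquad R=\Phi(0)^{-1}G^{-1}T_0,\qquad RR^T=I_r.\tag{6}$$

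Here $I+E(t)$ is positive definite, and $\Phi$ is the solution of

$$\dot\Phi=\Omega\Phi,\qquad\Phi(\infty)=I,\qquad\Omega(t)=(I+E(t))^{-1}\big(D(t)A-X(t)^T\dot X(t)\big).\tag{7}$$

With $\theta=1/(1+\varepsilon(0)^2+\delta(0))$,

$$\Phi(0)=I+\sum_{j=1}^\infty\ \sum_{m=1}^j\binom{j-1}{m-1}\theta^m(1-\theta)^{j-m}\,\Phi_m,\tag{8}$$

and the series in $j$ converges geometrically. If $\sum_m\|\Phi_m\|<\infty$, then $\Phi(0)=I+\sum_m\Phi_m$.

*Proof:* See the Appendix. □

By (6), $\varepsilon(t)$ is the tangent of the largest angle between the column space of $W(t)$ and its limit. The next theorem is the central estimate of the paper. Neither $n$ nor the sizes of the eigenvalues enter it.

*Theorem 2:* For every $m\ge1$,

$$\|\Phi_m\|\le\big(5L^2K^2\varepsilon(0)^2+2K\delta(0)\big)^m,\qquad\|\Phi_m\|_F\le\big(\|X\|_F^2+\|D\|_F\big)^m.$$

*Proof:* See the Appendix. □

## III. Main Results

*Main Theorem:* Let $C$ be any positive semidefinite matrix and let $W(0)$ be any initial matrix that is not an equilibrium. In the basis (3), the solution of (2) converges to
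$$W(\infty)=\begin{bmatrix}G\\0\end{bmatrix}R,$$
where $R$ is given explicitly by (5), (6) and (8). Moreover, the following statements hold.

1) The rate is exactly the number $\mu$ in (4):
$$\lim_{t\to\infty}e^{\mu t}\big(W(t)-W(\infty)\big)=\begin{bmatrix}G\Delta\\X^\mu\end{bmatrix}R\neq0.\tag{9}$$
Here $X^\mu$ retains only the entries of $X$ with $a_i-b_k=\mu$. The entry $\Delta_{ij}$ is $-D_{ij}a_j/\mu$ if $a_i+a_j=\mu$, and zero otherwise.

2) For all $t\ge0$,
$$\|W(t)-W(\infty)\|\le\beta\min\big\{2,\ \varepsilon(t)+20L^2K^2\varepsilon(t)^2+8K\delta(t)\big\},\tag{10}$$
and consequently
$$\|W(t)-W(\infty)\|\le8\beta K\big(L\,\varepsilon(0)+\delta(0)\big)e^{-\mu t}.\tag{11}$$

3) For $t\ge1/\mu$, (11) holds with $K$ and $L$ replaced by $1$.

4) Whenever $\eta(t)=\|X(t)\|_F^2+\|D(t)\|_F<1$,
$$\|W(t)-W(\infty)\|_F\le\beta\Big(\|X(t)\|_F+\frac{\eta(t)}{1-\eta(t)}\Big).\tag{12}$$

*Proof:* Convergence and the formula for $W(\infty)$ follow from (6), and $\|G\|=\|W(\infty)\|\le\beta$. The upper block of $W(t)-W(\infty)$ is $G(\Phi(t)-I)R$. Its lower block is $X(t)$ times the upper block of $W(t)$. Hence, in either the spectral or the Frobenius norm,

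$$\|W(t)-W(\infty)\|\le\beta\big(\|X(t)\|+\|\Phi(t)-I\|\big).\tag{13}$$

Also $\|W(t)-W(\infty)\|\le2\beta$ in the spectral norm.

*Part 1.* We have $\Omega(t)=D(t)A+O(e^{-2\mu t})$ and $\Phi(t)=I+O(e^{-\mu t})$. Therefore
$$\Phi(t)-I=-\int_t^\infty D(s)A\,ds+O(e^{-2\mu t}).$$
Thus $e^{\mu t}(\Phi(t)-I)\to\Delta$, while $e^{\mu t}X(t)\to X^\mu$. This gives the limit (9).

The matrix $-(\Delta+\Delta^T)$ consists of the entries of $D$ with $a_i+a_j=\mu$. By (4), at least one of $\Delta$ and $X^\mu$ is nonzero. Since $G$ is invertible and $RR^T=I$, the limit is nonzero.

*Parts 2 and 4.* Restarting the flow at time $t$ replaces $X,D,\Phi(0)$ by $X(t),D(t),\Phi(t)$ and leaves $L$ unchanged. Put $\rho=5L^2K^2\varepsilon(t)^2+2K\delta(t)$.

If $\rho\le1/2$, Theorems 1 and 2 give $\|\Phi(t)-I\|\le2\rho$, and (10) follows from (13). If $\rho>1/2$, the right side of (10) is $2\beta$. For (11), use Lemma 2 and the inequality $\min\{2,20y^2\}\le7y$ with $y=LK\varepsilon(t)$.

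The Frobenius bound in Theorem 2 gives $\|\Phi(t)-I\|_F\le\eta(t)/(1-\eta(t))$, which proves (12).

*Part 3.* Let $s\ge t\ge1/\mu$. Lemma 2 and Cauchy's estimate on the circle of radius $1/\mu$ about $s$ give
$$\|\dot X(s)\|\le e\,\mu\,\varepsilon(0)e^{-\mu s}.$$
Also $D(s)A=e^{-A/\mu}D(s-1/\mu)Ae^{-A/\mu}$ and $\|Ae^{-A/\mu}\|\le\mu/e$, so
$$\|D(s)A\|\le\mu\,\delta(0)e^{-\mu s}.$$

Put $\zeta=(\varepsilon(0)+\delta(0))e^{-\mu t}$. If $\zeta>1/4$, the bound $2\beta$ suffices. Otherwise $\varepsilon(s)\le1/4$ and $\|E(s)\|\le1/4$, so $\|\Omega(s)\|\le\frac43\mu\zeta e^{-\mu(s-t)}$. Then $\|\Phi(t)-I\|\le e^{4\zeta/3}-1\le2\zeta$, and (13) completes the proof. □

*Remark 1:* The positivity hypothesis of [6] says that $A$ is positive definite. Then $G=I$, and the subspace is the one found there. Formula (8) supplies the missing rotation, (4) replaces the rate, and (11) supplies the constant. The case of singular $A$, discussed in Remark 1 of [6], is covered by the same formulas.

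*Remark 2:* If $W(0)$ has orthonormal columns and the case is principal, then (6) and (10) give
$$\frac{\varepsilon(t)}{\sqrt{1+\varepsilon(t)^2}}\le\|W(t)-W(\infty)\|\le\varepsilon(t)+20K^2\varepsilon(t)^2.$$
Thus any estimate for the subspace transfers to the weights, however small the eigenvalue gap is.

*Remark 3:* By Part 3, the logarithms can matter only for $t<1/\mu$. This interval is long precisely when convergence is slow. By Part 4, they are absent in the Frobenius norm once $\eta(t)\le1/2$.

The next theorem shows that, in the principal case, every term in (10) has the correct order.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. For every $p\ge1$ and all $\varepsilon,\delta\in(0,1/2]$, each of the following occurs in the principal case, with $r=p$, for some $n$ and some positive definite $C$.

1) $W(0)$ has orthonormal columns, $\varepsilon(0)\le\varepsilon$, and
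$$\|W(0)-W(\infty)\|\ge c\min\{1,\ \varepsilon+K^2\varepsilon^2\}.$$

2) $X=0$, $\delta(0)\le\delta$, $\beta\le\sqrt2$, and
$$\|W(0)-W(\infty)\|\ge c\min\{1,\ K\delta\}.$$

*Proof:* See the Appendix. □

*Remark 4:* Taking $\varepsilon=1/K$ shows that $K$ in (11) cannot be replaced by any function that is $o(\log r)$, even for orthonormal initial weights. We do not know whether the additional factor $L$ is needed outside the principal case. There, for orthonormal initial weights, the best constant lies between orders $\log r$ and $\log^2r$ as far as our results show.

## IV. Examples

The examples are computed by hand. For comparison, the rate in the main theorem of [6] is

$$\mu_0=\min_{2\le i\le m+1}\max\{\lambda_{j_i}-\lambda_i,\ \lambda_{i-1}-\lambda_i\}.$$

Here $m$ is the least index with $r_m=r$. The index $j_i$ is the least $j$ such that the rows of $W(0)$ belonging to $\lambda_i$ lie in the span of those belonging to $\lambda_1,\dots,\lambda_j$.

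*Example 1:* The value $\mu_0$ can be too large. Let
$$C=\operatorname{diag}(10,3,2,1),\qquad W(0)=\begin{bmatrix}I_2\\I_2\end{bmatrix}.$$
Then $m=2$, $j_2=2$ and $j_3=1$, so $\mu_0=7$. On the other hand $X=I$ and $D=-I$, so $\mu=\min\{8,2,20,6\}=2$.

This can be checked directly. The two columns have disjoint supports and evolve independently, with $W_{42}(t)=e^{-2t}W_{22}(t)$ and $W_{22}(t)\to1$. Thus the rate printed in [6] needs correction for this initial matrix.

*Example 2:* The value $\mu_0$ can also be too small. Let $C=\operatorname{diag}(4,3,1)$ and let $W(0)$ have rows $(1,0)$, $(0,1)$, $(1,1)$. Then $\mu_0=1$, while $\mu=2$, in agreement with the separate Theorem 3 of [6]. For the data of Simulations 2 and 3 of [6], formula (4) gives $\mu=0.3$, the value reported there.

*Example 3:* Let $X=0$, let $A$ be positive definite, and let $T_0=(I+D)^{-1/2}$. Then (5) and (6) give, as $D\to0$,

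$$R_{ij}=I_{ij}+\frac{a_j-a_i}{2(a_i+a_j)}\,D_{ij}+O(\|D\|^2).$$

The rotation thus depends on the values of the eigenvalues, although the limiting subspace depends only on their order. For widely separated eigenvalues the fraction approaches $\pm1/2$, and a triangular truncation of $D$ appears.

## V. Conclusions

For the differential equation of Oja's subspace algorithm with positive semidefinite covariance, we have found the limit of the weights and the exact rate from every nonstationary initial matrix. The error of the weights is controlled by the subspace and normalization errors, independently of the input dimension and of the sizes of the eigenvalues. In the principal case the spectral-norm bound is optimal up to an absolute constant for bounded initial weights. Outside that case it remains open whether the factor $L$ can be removed.

## Appendix

### Proof of Theorem 1

On the maximal interval of existence, let $S$ solve $\dot S=-SW^TCW$ with $S(0)=I$. Then $S$ is invertible, and $\|S\|\le1$ because $SS^T$ is nonincreasing. Uniqueness for linear equations gives

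$$W=e^{Ct}W(0)S,\qquad W^TW-I=S^T\big(W(0)^TW(0)-I\big)S.$$

The second identity gives $\|W\|\le\beta$, hence global existence. The first shows that $W$ has blocks $T$ and $X(t)T$, where $T=e^{At}T_0S$ has rank $r$.

With $J=A+X(t)^TBX(t)$ we have $\dot T=AT-TT^TJT$. So $N=(TT^T)^{-1}$ satisfies
$$\dot N=2J-AN-NA.$$
Since $I+X(t)^TX(t)$ is a particular solution,
$$N=I+X(t)^TX(t)+e^{-At}D_0e^{-At},$$
which is a version of the closed form in [4].

Put $Y=G^{-1}T$. Then $(YY^T)^{-1}=GNG=I+E$, which is therefore positive definite. Since $GJG=J$,

$$(I+E)\dot Y=\big((I+E)A-J\big)Y=\big(D(t)A-X(t)^T\dot X(t)\big)Y.$$

Thus $\dot Y=\Omega Y$ with $\Omega=O(e^{-\mu t})$. Equation (7) has a unique solution, which is invertible, and $Y=\Phi R$. Letting $t\to\infty$ gives $RR^T=I$. This proves (6).

On bounded continuous $r\times r$ matrix functions, define the bounded operator

$$(\mathcal TF)(t)=-E(t)F(t)+\int_t^\infty\big(AD(s)-\dot X(s)^TX(s)\big)F(s)\,ds.\tag{14}$$

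For $\sigma\ge0$, it maps the column $e^{-\sigma t}e_j$ to the column with entries

$$-\sum_{k\ge0}w^k_{ij}\,\frac{\sigma+a_j-b_k}{\sigma+a_i+a_j-2b_k}\,e^{-(\sigma+a_i+a_j-2b_k)t}.$$

By induction, $\Phi_m=(\mathcal T^mI)(0)$. For differentiable $F$, we also have

$$\frac d{dt}\mathcal TF=-E\dot F+\big(D(t)A-X(t)^T\dot X(t)\big)F,\qquad(\mathcal TF)(\infty)=0.\tag{15}$$

Let $\mathcal O$ be the open set of $z\in\mathbb C$ for which $I+zE(t)$ is invertible for all $t\in[0,\infty]$, where $E(\infty)=0$. For $z\in\mathcal O$, let $F_z$ solve
$$\dot F_z=z(I+zE)^{-1}\big(D(t)A-X(t)^T\dot X(t)\big)F_z,\qquad F_z(\infty)=I.$$
The coefficient is analytic in $z$ and is $O(e^{-\mu t})$ locally uniformly in $z$. The Peano–Baker series started at infinity therefore shows that $F_z(0)$ is analytic on $\mathcal O$. Note that $F_1=\Phi$. By (15), $F_z=I+z\mathcal TF_z$, so for small $z$,
$$F_z(0)=I+\sum_mz^m\Phi_m.$$

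We reach $z=1$ by Euler's summation method. By compactness and Lemma 2, there is $\alpha\in(0,1]$ such that every eigenvalue $\lambda$ of every $E(t)$ satisfies $\alpha\le1+\lambda\le1/\theta$. For $z=\theta w/(1-(1-\theta)w)$,

$$1+z\lambda=\frac{1-\big(1-\theta(1+\lambda)\big)w}{1-(1-\theta)w}.$$

Hence the disc $|w|<1/(1-\theta\alpha)$ is mapped into $\mathcal O$, and $w=1$ is mapped to $z=1$. The Taylor series of $F_{z(w)}(0)$ converges geometrically at $w=1$. Since
$$z^m=\sum_{j\ge m}\binom{j-1}{m-1}\theta^m(1-\theta)^{j-m}w^j,$$
this series is (8). For each $m$ the coefficients are nonnegative and sum to one over $j$, which proves the last assertion. □

### Proof of Theorem 2

The fractions in (5) lie in $[0,1]$. Hence $|\Phi_m|\le(|X|^T|X|+|D|)^m$ entrywise, where the bars denote entrywise absolute values. This proves the Frobenius bound.

For the spectral bound, define for a matrix $M$ of any size
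$$\|M\|_*=\max\{\|M\|,\ \|M\|_F/\sqrt r\}.$$
Then $\|MQ\|_*\le\|M\|_*\|Q\|$. Also $\|M\|_*=\|M\|$ if $M$ has at most $r$ rows or at most $r$ columns.

The next lemma is a weighted form of the classical logarithmic bound for triangular truncation [11]. Its proof is the Rademacher–Menshov halving argument.

*Lemma 3:* For any $u_j,v_i\in[0,\infty]$, the matrix with entries $M_{ji}\mathbf 1[u_j<v_i]$ has $\|\cdot\|_*$ norm at most $K\|M\|_*$.

*Proof:* The Frobenius norm does not increase, so only the spectral norm needs attention. Arrange all rows and columns in one list by increasing value of $u_j$ or $v_i$, with columns first in case of ties. An entry is retained exactly when its row precedes its column. Give each row and column a weight equal to its squared length. The total weight is $2\|M\|_F^2$.

Choose a median item, so that the items strictly before it and those strictly after it each carry at most half the weight. The retained entries split into three groups: those within the first part, those within the second part, and a full rectangle. The rectangle consists of the rows up to the median and the columns from the median on.

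Repeat this within each part, for $K-1$ rounds in all. The rectangles of one round use disjoint rows and disjoint columns, so together they have norm at most $\|M\|$.

Each remaining part has weight at most $2\|M\|_F^2/r$. Its submatrix has squared Frobenius norm at most half this weight, hence at most $\|M\|_*^2$. These submatrices also use disjoint rows and columns, so the remainder has norm at most $\|M\|_*$. □

We next introduce a norm on matrix functions. Let $F$ be bounded on $[0,\infty)$. Given a matrix $M$ with rows $M_j$ and times $\tau_j\in[0,\infty)$, form the matrix with rows $M_jF(\tau_j)$. Let $[\![F]\!]$ be the least constant such that this matrix has $\|\cdot\|_*$ norm at most $[\![F]\!]\,\|M\|_*$, for all $M$ and all times. Directly from the definition,

$$\sup_t\|F(t)\|\le[\![F]\!]\le\sqrt r\,\sup_t\|F(t)\|,\qquad[\![FF']\!]\le[\![F]\!]\,[\![F']\!],$$

and $[\![Q]\!]\le\|Q\|$ for constant $Q$. By Lemma 3, the function $P_v(t)=\operatorname{diag}(\mathbf 1[t<v_i])$ satisfies $[\![P_v]\!]\le K$.

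For $\Gamma=\operatorname{diag}(g_i)\ge0$, call the random vector $v_i=\xi/g_i$ a *clock* of $\Gamma$. Here $\xi$ is a standard exponential random variable and $\xi/0=\infty$. Then $e^{-\Gamma t}=\mathbb E\,P_v(t)$, so

$$[\![e^{-\Gamma t}]\!]\le K.\tag{16}$$

For $r\times r$ functions put
$$\mathcal N(F)=\sup_\Gamma\,[\![e^{-\Gamma t}F(t)]\!],$$
where $\Gamma$ ranges over the nonnegative diagonal matrices. Then $\mathcal N(I)\le K$.

*Lemma 4:* Let $F$ be a bounded continuous $r\times r$ function. Let $\Gamma_1,\Gamma_2$ be nonnegative diagonal matrices, with $\Gamma_1$ of order $r$.

1) If $H(t)=e^{-\Gamma_1t}F(t)$ or $H(t)=\int_t^\infty\Gamma_1e^{-\Gamma_1s}F(s)\,ds$, then
$$\|H(0)\|\le[\![F]\!],\qquad\mathcal N(H)\le K[\![F]\!].$$

2) If $H(t)=\int_t^\infty e^{-\Gamma_1s}Q_1\Gamma_2e^{-\Gamma_2s}Q_2F(s)\,ds$ with constant $Q_1,Q_2$, then
$$\|H(0)\|\le K\|Q_1\|\|Q_2\|[\![F]\!],\qquad\mathcal N(H)\le3K^2\|Q_1\|\|Q_2\|[\![F]\!].$$

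*Proof:* Fix $\Gamma$, and let $v,u,\tau$ be independent clocks of $\Gamma,\Gamma_1,\Gamma_2$. Write $u\wedge v$ for the entrywise minimum.

The first function in 1) is handled by (16) with $\Gamma+\Gamma_1$. For the second, let the $i$th row of $Z$ be the $i$th row of $F(u_i)$, or zero if $u_i=\infty$. Then $\|Z\|\le[\![F]\!]$ and
$$e^{-\Gamma t}H(t)=\mathbb E\,[P_{u\wedge v}(t)Z].$$
Both assertions follow.

For 2), let the $k$th row of $Z$ be the $k$th row of $Q_2F(\tau_k)$, or zero if $\tau_k=\infty$. Since $Q_2$ has $r$ columns, $\|Z\|\le\|Q_2\|[\![F]\!]$. We have
$$e^{-\Gamma t}H(t)=\mathbb E\,[Q(t)Z],\qquad Q(t)_{ik}=(Q_1)_{ik}\,\mathbf 1[t<v_i]\,\mathbf 1[t<\tau_k<u_i].$$
Separating the cases $\tau_k<v_i$ and $\tau_k\ge v_i$ gives
$$Q(t)=Q'P_\tau(t)+P_v(t)(Q''-Q'),$$
where
$$Q'_{ik}=(Q_1)_{ik}\mathbf 1[\tau_k<u_i\wedge v_i],\qquad Q''_{ik}=(Q_1)_{ik}\mathbf 1[\tau_k<u_i].$$
Since $Q_1$ has $r$ rows, Lemma 3 applied to $Q_1^T$ gives $\|Q'\|,\|Q''\|\le K\|Q_1\|$. Hence $[\![Q]\!]\le3K^2\|Q_1\|$. Finally, $H(0)=\mathbb E\,[Q''Z]$. □

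It remains to write $\mathcal T$ in terms of these operations. Let $c_1<\dots<c_{2^L-1}$ be points as in the definition of $L$, and put $c_0=-\infty$ and $c_{2^L}=\infty$. For $1\le\ell\le L$ and each odd multiple $\nu<2^L$ of $2^{\ell-1}$, consider the rectangle of positions $(k,i)$ with

$$c_{\nu-2^{\ell-1}}<b_k\le c_\nu\le a_i<c_{\nu+2^{\ell-1}}.$$

If $X_{ki}\ne0$, the indices $\nu$ with $c_\nu\in[b_k,a_i]$ form a nonempty run of consecutive integers. The position $(k,i)$ lies in exactly one rectangle, that of the member of the run divisible by the highest power of two.

Let $X_\ell$ be the part of $X$ in the rectangles of level $\ell$. These have disjoint rows and disjoint columns, so $\|X_\ell\|\le\varepsilon(0)$. On the columns and rows of these rectangles put $A_\ell=\operatorname{diag}(a_i-c_\nu)$ and $B_\ell=\operatorname{diag}(c_\nu-b_k)$, with zeros elsewhere. Then $A_\ell,B_\ell\ge0$ and

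$$X(t)=\sum_{\ell=1}^Le^{-B_\ell t}X_\ell e^{-A_\ell t}.$$

Given $F$, put
$$V=e^{-At}F,\qquad V_\ell=e^{-A_\ell t}F,\qquad\Psi_{\ell\ell'}=X_\ell^Te^{-(B_\ell+B_{\ell'})t}X_{\ell'}V_{\ell'}.$$
Then $[\![V]\!]$ and $[\![V_\ell]\!]$ are at most $\mathcal N(F)$. By (16), $[\![\Psi_{\ell\ell'}]\!]\le K\varepsilon(0)^2\mathcal N(F)$. Substitution in (14) gives

$$\begin{aligned}\mathcal TF={}&\sum_{\ell,\ell'}\Big\{-e^{-A_\ell t}\Psi_{\ell\ell'}+\int_t^\infty A_\ell e^{-A_\ell s}\Psi_{\ell\ell'}\,ds+\int_t^\infty e^{-A_\ell s}X_\ell^TB_\ell e^{-(B_\ell+B_{\ell'})s}X_{\ell'}V_{\ell'}\,ds\Big\}\\&-e^{-At}DV+\int_t^\infty Ae^{-As}DV\,ds.\end{aligned}$$

In the third term write $B_\ell=\Theta(B_\ell+B_{\ell'})$, with $\Theta$ diagonal and $0\le\Theta\le I$. Part 2 of Lemma 4 applies to this term with $Q_1=X_\ell^T\Theta$ and $Q_2=X_{\ell'}$. Part 1 applies to the other four terms. With $\rho=5L^2K^2\varepsilon(0)^2+2K\delta(0)$, we obtain

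$$\mathcal N(\mathcal TF)\le\rho\,\mathcal N(F),\qquad\|(\mathcal TF)(0)\|\le\big(3L^2K\varepsilon(0)^2+2\delta(0)\big)\mathcal N(F)\le\frac\rho K\,\mathcal N(F).$$

Since $\mathcal N(I)\le K$, it follows that $\|\Phi_m\|=\|(\mathcal T^mI)(0)\|\le\rho^m$. □

### Proof of Theorem 3

In all the constructions $G=I$ and $L=1$. If $\rho=5K^2\varepsilon(0)^2+2K\delta(0)\le1/2$, then Theorems 1 and 2 give

$$\|W(0)-W(\infty)\|\ge\|\Phi(0)-I\|\ge\|\Phi_1\|-2\rho^2.\tag{17}$$

We first treat large $p$. Let $d$ be the largest integer with $2d^2\le p$. Let $H$ be the $d\times d$ matrix with zero diagonal and entries $H_{uv}=1/(\pi(u-v))$, the standard example for triangular truncation. Hilbert's inequality gives $\|H\|\le1$.

Let $H_+$ and $H_-=-H_+^T$ be its lower and upper triangular parts, and let $h$ be their common norm. Testing on the constant vector gives
$$h\ge\frac1{\pi d}\sum_{j=1}^{d-1}\frac{d-j}j\ge\frac{\ln d-1}\pi.$$
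Hence there are absolute constants $p_0$ and $\kappa\in(0,1]$ such that $h\ge\max\{4,\kappa K\}$ for $p\ge p_0$.

*Part 1.* For $p\ge p_0$ put

$$s=\min\Big\{\varepsilon,\frac\kappa{32K}\Big\},\qquad X=\frac s{\sqrt2}\,\big[\,I_d\otimes H\quad H\otimes I_d\quad0\,\big],\qquad T_0=(I+X^TX)^{-1/2},$$

where the zero block brings the number of columns to $p$. Then $W(0)$ has orthonormal columns, $D=0$, and $\|X\|\le s$.

Label the rows of $X$, and the columns of each of its first two blocks, by pairs $(u,v)\in\{1,\dots,d\}^2$. For $q>1$ give the pair $(u,v)$ the number $\omega=q^{(u-1)d+v}$. With $c_*=2q^{d^2}$, set $b_k=c_*-\omega_k$ for the rows and $a_i=c_*+\omega_i$ for the labeled columns. Set $a_i=c_*+1$ for the zero columns. Then $C$ is positive definite and the case is principal.

Take $i=(u,v)$ in the first block and $j=(u',v')$ in the second. Only the row $k=(u,v')$ contributes to (5), so

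$$(\Phi_1)_{ij}=-\frac{s^2}2\,H_{uu'}H_{v'v}\,\frac{\omega_j+\omega_k}{\omega_i+\omega_j+2\omega_k}.$$

This vanishes unless $u\ne u'$ and $v\ne v'$. As $q\to\infty$, the fraction tends to $1$ if $u<u'$. If $u>u'$, it tends to $1/2$ when $v'>v$ and to $0$ when $v'<v$. This block of $\Phi_1$ therefore tends to

$$-\frac{s^2}2\Big(H_-\otimes H^T+\frac12H_+\otimes H_+^T\Big),$$

whose norm is at least $\frac{s^2}2\big(\frac{h^2}2-h\big)\ge s^2h^2/8$.

Fix $q$ so large that $\|\Phi_1\|\ge\kappa^2K^2s^2/10$. Since $\rho\le5K^2s^2\le1/2$ and $2\rho^2\le50K^4s^4\le\kappa^2K^2s^2/20$, (17) gives
$$\|W(0)-W(\infty)\|\ge\kappa^2K^2s^2/20.$$
This is at least an absolute constant times $\min\{1,K^2\varepsilon^2\}$.

For any $p$, we can instead take $A=2I$, $B=1$, a single row $X$ of length $\varepsilon$, and $T_0=(I+X^TX)^{-1/2}$. The lower block of $W(0)$ then has norm $\varepsilon/\sqrt{1+\varepsilon^2}\ge\varepsilon/2$. For $p\ge p_0$, the better of the two examples proves Part 1. For $p<p_0$, $K$ is bounded and the second example suffices.

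*Part 2.* Take $n=p+1$, $B=1$, $X=0$ and $T_0=(I+D)^{-1/2}$, where $\|D\|\le\delta$. Then $\beta\le\sqrt2$. For $p\ge p_0$ put

$$s=\min\Big\{\delta,\frac\kappa{32K}\Big\},\qquad D=s\begin{bmatrix}0&H\\H^T&0\end{bmatrix}\oplus0.$$

Give the $u$th coordinate of each of the first two groups the eigenvalue $q^u$, and give the remaining coordinates of $A$ the eigenvalue $q$. By (5), the upper right block of $\Phi_1$ has entries $-sH_{uu'}q^{u'}/(q^u+q^{u'})$. It tends to $-sH_-$ as $q\to\infty$.

For large $q$ we thus have $\|\Phi_1\|\ge\kappa Ks/2$. Since $\rho\le2Ks\le1/2$ and $2\rho^2\le8K^2s^2\le\kappa Ks/4$, (17) gives
$$\|W(0)-W(\infty)\|\ge\kappa Ks/4,$$
as required.

For $p<p_0$, take $A=2I$ and $D=\delta I$. Then
$$\|W(0)-W(\infty)\|\ge\|W(\infty)\|-\|W(0)\|=1-(1+\delta)^{-1/2}\ge\delta/4.\qquad\square$$
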